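# Best Arm Identification in Linked Bandits with a Hidden Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linked bandit, the selected arms are sampled in order until one succeeds. An agent who knows the order can infer which arms failed, and algorithms for linked bandits depend on this inference. We ask what happens when the order is hidden and only the successful arm is reported. We determine the play complexity up to universal constants, at high confidence, for every instance with means at most $1/2$. A hidden order that stays fixed costs only a constant factor. A hidden order that shifts between plays multiplies the cost of each arm by the logarithm of its inverse relative gap, up to an explicit cap, and adds a term that matters when few arms compete. For many weak arms with equal gaps, we show that the leading constant is $16/\pi$. Our main subroutine cancels the bias of an unknown order using the Fourier series of a triangle wave.

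## 1 Introduction

Linked bandits were introduced by Gupta (2018). There are $n$ Bernoulli arms in a fixed, known order. The agent selects some of them, and these are sampled until the first success. A play is valuable because it reveals a failure of every selected arm before the successful one. Gupta's SuffixSample routine counts these failures, and his paper concludes that the freedom to reorder the arms does not improve the play complexity.

If controlling the order does not help, does the agent even need to know it? Consider an advertiser who submits several ads to a platform and learns only which one was clicked. The platform ranks the ads privately, perhaps differently for each user. An ad with few clicks may be unattractive, or it may usually be placed late. The advertiser cannot tell how often it was sampled.

We show that the answer depends on whether the hidden order moves. If it is fixed, two sampling rates suffice to cancel its effect, and the play complexity matches that of a known order. If it shifts, the cost of an arm with relative gap $\epsilon_i$ grows by the factor $\min\{\log(e/\epsilon_i),1/\mu\}$, where $\mu$ is the largest mean. This loss is unavoidable even when the orders are drawn independently from one distribution.

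We first build sampling subroutines and combine them with elimination. We then prove matching lower bounds. Finally, we compute the exact leading constant in the 1-sparse scenario.

## 2 Linked Bandits with a Hidden Order

### 2.1 Problem Setting

For the analysis, we number the arms so that $\mu=\mu_1>\mu_2\ge\dots\ge\mu_n$. Let $\Delta_i=\mu-\mu_i$ for $i\ge2$, and $\Delta=\Delta_1=\Delta_2$. The *relative gaps* are $\epsilon_i=\Delta_i/\mu$ and $\epsilon=\Delta/\mu$. Let $\Lambda=\sum_i\mu_i$.

In each play, the agent selects a set $S\subseteq[n]$, and independent rewards $X_i\sim\mathrm{Bernoulli}(\mu_i)$ are drawn. The environment holds a linear order $\prec$ on the arms. It *reports* the first arm of $S$ with reward 1, or says that there is none. We consider three classes of environments.

- **Known.** The order is the same in every play and is told to the agent. This is Gupta's model.
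- **Fixed.** The order is the same in every play and is hidden.
- **Shifting.** The order is hidden and is chosen anew in each play. It may depend on the past and on the current rewards, but not on the current selection.

A policy is *$\delta$-correct* for a class if it returns the best arm with probability at least $1-\delta$ in every environment of the class with a unique best arm. For given means, its cost is its largest expected number of plays over the environments of the class with those means. The play complexities $T_{\rm known}\le T_{\rm fixed}\le T_{\rm shift}$ are the infima of this cost over $\delta$-correct policies.

Throughout, $\delta\le1/8$, and implied constants are universal unless stated otherwise. We put
$$\ell_0=\log\big(n\log(e/\Delta)\big),\qquad \ell=\log(1/\delta)+\ell_0 .$$

### 2.2 Interpreting the feedback

A *$q$-play on $A$* selects each arm of $A$ independently with probability $q$. Whatever the order, some arm is reported with probability $c(q)=1-\prod_{j\in A}(1-q\mu_j)$. Arm $i\in A$ is certainly reported if it is the only selected arm that succeeds. Conditionally on the past, therefore,
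$$q\mu_i(1-c(q))\le\mathbb P\{i\text{ is reported}\}\le q\mu_i. \tag{1}$$

Our estimates are built from averages of *scores*, and an arm scores zero unless it is reported. We use the inequality of Freedman (1975). If $N$ martingale differences are bounded by $b$ and have conditional variances at most $v$, then their average exceeds $s$ with probability at most
$$\exp\Big(-\frac{Ns^2}{2v+2bs/3}\Big). \tag{2}$$
In particular, let $u,\eta\le1\le W$. Suppose that the scores are bounded by $W$ in absolute value and have conditional second moments at most $Wu$. Then
$$N=O\Big(\frac{W\log(n/\delta)}{u\eta^2}\Big) \tag{3}$$
plays bring their average within $\eta u/2$ of their average conditional mean, with probability at least $1-\delta/n$. Playing a single arm of mean at most $u$ is the case $W=1$.

When a procedure with failure probability $\delta$ makes several batches of plays or subroutine calls, the $j$th is given failure probability $\delta/(2j^2)$. A successful run will have $O(\log(en/\Delta))$ of them, so each logarithmic factor from (3) is $O(\ell)$.

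## 3 Sampling strategies

### 3.1 Comparison with a known order

For a scale $u$ and accuracies $\eta_1\le\eta_2\le\dots\le1$, define
$$L=\log\frac e{\eta_1},\qquad m_k=\frac{L}{\log(e+L/(ku))},\qquad B(u;\eta)=\max_k\ \min\Big\{1,\frac{m_k^2}{k}\Big\}\sum_{j\le k}\frac1{u\eta_j^2}. \tag{4}$$
Write $B=B(\mu;\epsilon_1,\dots,\epsilon_n)$. Our complexity measures are
$$H_0=\frac1{\mu\epsilon^2}+\sum_{i\ge2}\frac{\mu_i}{\mu\epsilon_i^2},\qquad 
H_1=\frac1{\mu\epsilon^2}+\sum_{i\ge2}\frac{\mu_i}{\mu\epsilon_i^2}\min\Big\{\log\frac e{\epsilon_i},\frac1\mu\Big\}+B.$$

**Theorem 3.1.** *If $\mu\le1/2$ and $\log(1/\delta)\ge\ell_0\log\log(16/\epsilon)$, then*
$$T_{\rm known}=\Theta\Big(H_0\log\frac1\delta\Big),\qquad T_{\rm fixed}=\Theta\Big(H_0\log\frac1\delta\Big),\qquad T_{\rm shift}=\Theta\Big(H_1\log\frac1\delta\Big).$$
*The upper bounds are attained without knowledge of the means or gaps.*

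This follows from Theorems 4.1 and 5.1 below.

The main term in Gupta's bounds is $H_0/\mu$. The improvement by the factor $\mu$ is the familiar gain from using Bernoulli variances, and we do not claim it as new. His lower bound, stated without this factor, requires means bounded away from zero.

We will need two properties of (4). Since $m_k\le L$,
$$B(u;\eta)\le L^2/(u\eta_1^2). \tag{5}$$
Also, $m_k$ is increasing in $L$ and in $ku$, and is homogeneous of degree one in this pair. Hence, for accuracies assigned to any subset of the arms,
$$B(u;\eta)=O(B)\quad\text{if }\mu\le u\le5\mu\text{ and each arm }j\text{ has accuracy }\Omega(\epsilon_j). \tag{6}$$

### 3.2 Screening

We first find the scale of the means and discard very weak arms.

**Lemma 3.2.** *There is a procedure Screen with the following guarantee in every shifting environment. With probability at least $1-\delta$, it uses $O(H_0\ell)$ plays and returns $u\le1$ and $A\ni1$ such that $\mu\le u\le5\mu$ and $\mu_i\ge u/11$ for all $i\in A$.*

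*Proof.* For $q=1,\frac12,\frac14,\dots$, estimate $c(q)$ on $[n]$ to within $1/16$. Stop at the first estimate that is at most $1/8$. Then $c(q)\le1/4$. Either $q=1$ or $2q\Lambda\ge c(2q)>1/16$, so $1/q\le1+32\Lambda$.

Keep this $q$ and try $u=1,\frac12,\frac14,\dots$, maintaining $\mu\le u$. Make $O(\ell/(qu))$ $q$-plays, giving score $1/q$ to the reported arm. By (1) and (3), the average scores satisfy
$$\tfrac34\mu_i-\tfrac u{32}\le\tilde\mu_i\le\mu_i+\tfrac u{32}.$$
If $\max_i\tilde\mu_i<u/4$, then $\mu<3u/8$ and we halve $u$. Otherwise $\mu\ge7u/32$, and we return $u$ and $A=\{i:\tilde\mu_i\ge u/8\}$. In that case $\tilde\mu_1\ge17u/128$, so $1\in A$, and every arm of $A$ has mean at least $3u/32$. The total cost is $O((1+\Lambda)\ell/\mu)=O(H_0\ell)$. ∎

### 3.3 Subroutine for a fixed order

Under a fixed order, a $q$-play on $A$ reports $i$ with probability $q\,g_i(q)$, where
$$g_i(q)=\mu_i\prod_{j\in A,\ j\prec i}(1-q\mu_j).$$
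Suppose all means in $A$ are close to a known value $v$. The product is then nearly determined by one unknown number, which a second rate lets us eliminate. Put $\phi(z)=\log(1-2z)/\log(1-z)$.

> **function TwoRateSample**$(A,u,v,\eta)$
> 1. Set $q=1/(16(1+u|A|))$ and $\phi_0=\phi(qv)$.
> 2. Using $q$-plays and $2q$-plays, estimate every $g_i(q)$ and $g_i(2q)$ to within $\eta u/200$.
> 3. Return $\hat\mu_i=\big(\hat g_i(q)^{\phi_0}/\hat g_i(2q)\big)^{1/(\phi_0-1)}$, or 0 if this is undefined.

**Lemma 3.3.** *Let the order be fixed and $\eta\le1/8$. Suppose that $v$ and all means in $A$ lie in $[u/11,u]$, and that $|\mu_j-v|\le8\eta u$ on $A$. Then TwoRateSample uses $O((1/u+|A|)\eta^{-2}\log(n/\delta))$ plays. With probability at least $1-\delta$, it has $|\hat\mu_i-\mu_i|\le\eta u$ for all $i\in A$.*

*Proof.* The cost follows from (3) with $W=1/q$.

Write $\phi(z)=2a(2z)/a(z)$, where $a(z)=\sum_{k\ge0}z^k/(k+1)$. On $[0,1/4]$ we have $1\le a\le4/3$ and $0\le a'\le4/3$. Hence $\phi\ge2$ and $|\phi'|\le6$ on $(0,1/8]$.

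If step 2 were exact, we would have
$$\log\frac{\hat\mu_i}{\mu_i}=\frac1{\phi_0-1}\sum_{j\in A,\ j\prec i}\big(\phi(qv)-\phi(q\mu_j)\big)\log(1-q\mu_j).$$
The absolute value of this is at most $|A|\cdot48q\eta u\cdot\frac43qu\le\eta/4$.

Both $g_i(q)$ and $g_i(2q)$ are at least $u/13$, so step 2 changes their logarithms by at most $\eta/12$. Since $(\phi_0+1)/(\phi_0-1)\le3$, this adds at most $\eta/4$. Thus $|\log(\hat\mu_i/\mu_i)|\le\eta/2$, which gives the claim. ∎

### 3.4 Subroutine for a shifting order

When the order shifts, $g_i$ becomes an unknown mixture of such products. We cancel all of them at once using the triangle wave
$$\tau(z)=\sum_{k=1,3,5,\dots}\frac8{\pi^2k^2}\,\sin\frac{k\pi}2\,\sin\frac{k\pi z}2 .$$
This function is 1-Lipschitz and equals $z$ on $[-1,1]$. The weights $8/(\pi^2k^2)$ sum to one.

In this subsection only, number the arms of $A$ by their requested accuracies, so that $\eta_1\le\eta_2\le\dots\le1$. Take $L$ and $m_k$ from (4).

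> **function WaveSample**$(A,u,(\eta_j))$
> 1. If $uL\ge1$, let $k_0=|A|$. Otherwise let $k_0$ be the largest $k\le|A|$ with $m_k^2\ge k$, or 0 if there is none. Estimate each arm $j\le k_0$ to within $\eta_ju$ by playing it alone. If no arms remain, return these estimates.
> 2. Set $V=4096\big(\eta_1^{-2}+uL\sum_j\eta_j^{-2}+uB(u;\eta)\big)$ and $p_j=\lceil\eta_j\sqrt V\rceil$.
> 3. Repeat $O(V\log(n/\delta)/u)$ times:
>    - Draw an odd $k\ge1$ with probability $8/(\pi^2k^2)$, and put $\theta=k\pi/2$.
>    - Select each $j>k_0$ independently with probability $\sin^2(\theta/p_j)$, and play.
>    - If $i$ is reported, give it the score $p_i\sin\theta/\sin(\theta/p_i)$.
> 4. Estimate each arm $j>k_0$ by its average score.

**Lemma 3.4.** *WaveSample uses*
$$O\Big(\frac1{u\eta_1^2}+\min\Big\{L,\frac1u\Big\}\sum_j\frac1{\eta_j^2}+B(u;\eta)\Big)\log\frac n\delta$$
*plays. If all means in $A$ are at most $u$, then in every shifting environment, with probability at least $1-\delta$, it has $|\hat\mu_j-\mu_j|\le\eta_ju$ for all $j\in A$.*

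*Proof.* Step 1 costs $O(\sum_{j\le k_0}1/(u\eta_j^2))\log(n/\delta)$. This is covered by the second term if $uL\ge1$, and by the third term otherwise. Step 3 occurs only if $uL<1$, and its cost follows from the definition of $V$.

*Variance.* Fix $i>k_0$. As $k$ is odd, $|\sin(\theta/p_i)|\ge\sin(\pi/(2p_i))\ge1/p_i$. So the score of $i$ is bounded by $p_i^2$. Given $\theta$, the arm is reported with probability at most $\mu_i\sin^2(\theta/p_i)$, so the second moment is at most $up_i^2$. By (3) with $W=p_i^2\le4\eta_i^2V$, the sampling error is at most $\eta_iu/2$.

*Bias.* Condition on the past, the rewards and the order. Let $D$ be the set of arms $j>k_0$ with $j\prec i$ and $X_j=1$. The expected score of $i$ is
$$X_i\,p_i\,\mathbb E_\theta\Big[\sin\theta\,\sin\frac\theta{p_i}\prod_{j\in D}\cos^2\frac\theta{p_j}\Big].$$
Let $Z=\sum_{j\in D}(\xi_j+\xi_j')/p_j$, where the $\xi_j,\xi_j'$ are independent uniform signs. The product of squared cosines equals $\mathbb E_Z\cos(\theta Z)$. By the series for $\tau$, the expected score is therefore
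$$X_i\,\mathbb E_Z\,\frac{\tau(Z+1/p_i)-\tau(Z-1/p_i)}{2/p_i}.$$
This quotient lies in $[-1,1]$, and it equals 1 when $|Z|\le1/2$. Given only the past, the bias is thus at most $2u\,\mathbb P\{|Z|>1/2\mid X_i=1\}$.

Put $z_j=8L/p_j$. In what follows, all sums and products run over $j>k_0$. Whatever the order,
$$\mathbb E[e^{8LZ}\mid X_i=1]\le\mathbb E\prod_{j\ne i}(\cosh z_j)^{2X_j}\le\exp\Big(u\sum_j\sinh^2z_j\Big).$$
We claim that the exponent is at most $L$. The definition of $V$ gives $u\sum_jz_j^2\le L/64$. For $j>k_0$ we have $m_j^2<j$, so $uB(u;\eta)\ge m_j^2/\eta_j^2$. Hence $p_j\ge64m_j$ and
$$z_j\le\tfrac18\log\big(e+L/(ju)\big).$$

If $j>L/u$, then $z_j\le1$ and $\sinh^2z_j\le2z_j^2$. These terms contribute at most $L/32$.

If $j\le L/u$, then $e^{4z_j}\le2\sqrt{L/(ju)}$, so $\sum_{j\le L/u}ue^{4z_j}\le4L$. By $\sinh^2z\le ze^{2z}$ and Cauchy–Schwarz, these terms contribute at most $\sqrt{(L/64)\cdot4L}=L/4$.

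This proves the claim. By symmetry and Markov's inequality, $\mathbb P\{|Z|>1/2\mid X_i=1\}\le2e^{-3L}$. The bias is at most $4ue^{-3L}\le\eta_1u/2$. ∎

## 4 Elimination: using the subroutines

Both subroutines fit into one elimination loop. Let $\alpha_r=2^{-r-2}$.

> **function Eliminate**$(A,u)$
>
> Set $v=u$. For $r=1,2,\dots$, while $|A|>1$:
> 1. Estimate every arm of $A$ with accuracy $\eta=\alpha_r$. Use TwoRateSample for the fixed class and WaveSample for the shifting class.
> 2. Remove every $j$ with $\hat\mu_j<\max_i\hat\mu_i-3\alpha_ru$.
> 3. Set $v$ to the point of $[u/11,u]$ nearest to $\max_i\hat\mu_i$.

For the fixed class, a *trial* runs Screen and then Eliminate, each with failure probability $\delta/2$, and returns the remaining arm.

For the shifting class, this could pay the term $B$ in several different rounds. We avoid that by learning the gaps at low confidence and then merging the late rounds.

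> **Trial for the shifting class**
> 1. Run Screen with failure probability $\delta/2$, obtaining $(A,u)$.
> 2. *Pilot.* Run Eliminate$(A,u)$ with failure probability $1/8$. Let $R$ be its number of rounds, and $r_j$ the last round in which $j$ was active.
> 3. With total failure probability $\delta/2$, do the following. Start again from $A$ and run $\lceil R/2\rceil$ rounds of Eliminate. If one arm remains, return it. Otherwise call WaveSample once on the survivors, with $\eta_j=\alpha_{r_j}/5$. Return the arm whose interval $\hat\mu_j\pm\eta_ju$ lies strictly above all the others, if there is one.

The algorithm **HiddenElimination** runs trials until one returns an arm. Trial $k$ uses $\delta/(2k^2)$ in place of $\delta$ and is abandoned after $2^k$ plays.

### 4.1 Play Complexity Analysis

**Theorem 4.1.** *HiddenElimination is $\delta$-correct for its class. Its expected number of plays is*
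$$O\Big(H_0\big(\log\tfrac1\delta+\ell_0\big)\Big)\ \text{ in the fixed class},\qquad O\Big(H_1\big(\log\tfrac1\delta+\ell_0\log\log\tfrac{16}\epsilon\big)\Big)\ \text{ in the shifting class}.$$

*Proof.* Suppose that Screen and all the estimates succeed. Then arm 1 is never removed. A survivor of round $r$ has mean within $4\alpha_ru=8\alpha_{r+1}u$ of $\max_i\hat\mu_i$, so the hypothesis of Lemma 3.3 holds in every round. The removal rule also gives two facts.

- (a) An arm removed in round $r$ has $\Delta_j>\alpha_ru$.
- (b) An arm active in round $r$ has $\Delta_j\le10\alpha_ru$, and hence $\epsilon_j\le50\alpha_r$.

Fact (b) holds for arm 1 because some other arm is active. Recall also that $\mu_j\ge\mu/11$ on $A$.

*Fixed class.* If $A_r$ is the active set, round $r$ costs $O(4^r(1/u+|A_r|)\ell)$. By (b), the rounds sum to
$$O\Big(\frac1{\mu\epsilon^2}+\sum_{j\in A}\epsilon_j^{-2}\Big)\ell=O(H_0\ell).$$

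*Shifting class.* Apart from its logarithmic factor, round $r$ costs
$$O\big(4^r/u+4^r|A_r|\min\{r,1/u\}\big)+O\big(\min\{B,\ r^24^r/\mu\}\big),$$
by Lemma 3.4, (5) and (6). By (b), the first parts sum to $O(H_1)$, and $4^R=O(\epsilon^{-2})$. The second parts sum to $O(4^R/\mu)$ over the rounds $r\le R-\log_2R$, and are $O(B)$ in each later round. So the pilot costs $O(H_1\ell_0\log\log(16/\epsilon))$.

The second parts also sum to $O(4^R/\mu)$ over $r\le\lceil R/2\rceil$. So the rounds in step 3 cost $O(H_1\ell)$.

In the final call, (b) for the pilot gives $\eta_j\ge\epsilon_j/250$. Every survivor has $\epsilon_j\le50\alpha_{\lceil R/2\rceil}$, so $L=O(R)=O(\log(e/\epsilon_j))$ for each of them. By Lemma 3.4 and (6), the call costs $O(H_1\ell)$. It returns arm 1, because $\eta_1\le\eta_j$ and (a) gives $\Delta_j>5\eta_ju$.

Whatever the pilot does, a wrong answer requires a failure in step 1 or step 3.

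*Restarts.* In both classes, a trial errs with probability at most $\delta$. With probability at least $3/4$, it answers within $N$ plays, where $N$ is of the order claimed in the theorem. These guarantees hold conditionally on earlier trials. The total error probability is thus at most $\sum_k\delta/(2k^2)\le\delta$.

Let $H$ be $H_0$ or $H_1$, as appropriate. For trial $k$, the play bound becomes $N+O(H\log k)$. Since $H=O(n/\Delta^2)$ and $N=\Omega(H\ell_0)$, this is at most $2^k$ once $2^k$ exceeds a constant multiple of $N$. The expected cost is therefore $O(N)\sum_{j\ge0}2^j4^{-j}=O(N)$. ∎

## 5 Lower Bounds for Hidden Orders

**Theorem 5.1.** *If $\mu\le1/2$, then $T_{\rm known}=\Omega(H_0\log\frac1\delta)$ and $T_{\rm shift}=\Omega(H_1\log\frac1\delta)$. The second bound holds even if the orders are promised to be i.i.d. and independent of the rewards.*

We use the change of measure inequality of Kaufmann, Cappé and Garivier (2016), with subsets as actions. Suppose that two environments have different best arms, and that they answer each selection $S$ with an independent draw from $P_S$ and $P_S'$, respectively. If a $\delta$-correct policy selects $S$ a total of $N_S$ times in the first environment, then
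$$\sum_S\mathbb E[N_S]\,\mathrm{KL}(P_S,P_S')\ge\log\frac1{2.4\delta}. \tag{7}$$

To use (7), we raise the mean of one arm and adjust the distribution of its position so that the increase is hard to see. For a function $\psi$ on $[0,1]$, write $\hat\psi(x)=\int_0^1\psi(t)e^{-xt}\,dt$.

**Lemma 5.2.** *Let $\mu\le1/2$, and let $G$ be a set of suboptimal arms with means at least $\mu/2$. For each $i\in G$, take $d_i>\Delta_i$ and a function $\psi_i$ on $[0,1]$ with integral 1, such that $\beta_i:=4d_i\|\psi_i\|_\infty/\mu\le1/2$. Suppose that for $0\le x\le2\mu|G|$,*
$$(1+x)|\hat\psi_i(x)|\le C\qquad\text{and}\qquad x(1+x)\hat\psi_i(x)^2\le a_i.$$
*Then, with $C'$ depending only on $C$,*
$$T_{\rm shift}\ge\sum_{i\in G}\frac{2(1-\beta_i)\mu_i^2}{d_i^2\,(a_i+C'\mu)}\,\log\frac1{2.4\delta}.$$

*Proof.* For $j\in G$, let $\lambda_j=-\log(1-\mu_j)\in[\mu/2,2\mu]$ and $f_j(t)=\lambda_je^{-\lambda_jt}$. In each play, give $j$ an independent key in $[0,1]$ with density $f_j/\mu_j$. Sort $G$ by key, and put the other arms after it in a fixed order. Say that $j$ *fires* at its key if $X_j=1$. It has not fired by time $t$ with probability $e^{-\lambda_jt}$.

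In the $i$th alternative, arm $i$ has mean $\mu_i+d_i$, which makes it the best arm. Its key has density $(f_i+d_i\psi_i)/(\mu_i+d_i)$. Nothing else changes, so selections without $i$ have divergence zero.

Since $f_i\ge\mu/4$ and $e^{-\lambda_it}\ge1/2$, the firing density and survival probability of $i$ are at least $1-\beta_i$ times their original values. So the alternative is well defined, and $P_S'\ge(1-\beta_i)P_S$. For $r\ge-\beta_i$ we have $r-\log(1+r)\le r^2/(2(1-\beta_i))$. Hence
$$\mathrm{KL}(P_S,P_S')\le\frac1{2(1-\beta_i)}\sum\frac{(P_S'-P_S)^2}{P_S}.$$

Now let $i\in S$, and put $y=\sum_{j\in S\cap G}\lambda_j$ and $x=y-\lambda_i$. Group the outcomes into three events.

| Event | Probability under $P_S$ | Change under $P_S'$ |
|---|---|---|
| $i$ is reported | $\lambda_i(1-e^{-y})/y$ | $d_i\hat\psi_i(x)$ |
| another arm of $G$ is reported | $x(1-e^{-y})/y$ | $d_i(e^{-x}-\hat\psi_i(x))$ |
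| no arm of $G$ is reported | $e^{-y}$ | $-d_ie^{-x}$ |

Given the second event, arm $j$ is reported with probability $\lambda_j/x$ in both environments. The conditional laws given the third event also agree. So the grouping loses nothing. Using $(1-e^{-y})/y\ge1/(1+y)$, we get
$$\mathrm{KL}(P_S,P_S')\le\frac{d_i^2}{2(1-\beta_i)}\Big[\frac{1+y}{\lambda_i}\hat\psi_i(x)^2+\frac{1+y}x\big(e^{-x}-\hat\psi_i(x)\big)^2+2e^{-x}\Big].$$
The middle term is absent if $x=0$. Otherwise $y\le5x$, and in all cases $y\le x+1$. So the last two terms are $O_C(1/y)$. Also $y(1+y)\le x(1+x)+2\lambda_i(1+x)$. It follows that
$$\mathrm{KL}(P_S,P_S')\le\frac{d_i^2\,(a_i+C'\mu)}{2(1-\beta_i)\lambda_i^2}\cdot\frac{\lambda_i}y .$$
Insert this into (7), divide by the first factor, and sum over $i\in G$. For every $S$, the ratios $\lambda_i/y$ sum to at most one over $i\in S\cap G$. Since $\lambda_i\ge\mu_i$, the lemma follows. ∎

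We next need a function $\psi$ of controlled size whose transform falls quickly from 1.

**Lemma 5.3.** *For every integer $M\ge1$ and every $0<D\le4M$, there is a function $\psi$ on $[0,1]$ with integral 1 such that*
$$\|\psi\|_\infty\le(16M/D)^M,\qquad|\hat\psi(x)|\le\min\{1,\ D/(M^2x)\}\quad\text{for }0\le x\le D.$$
*If $D=4M$, the second bound holds for all $x\ge0$.*

*Proof.* Let $\mathrm{Ch}_M$ be the Chebyshev polynomial of degree $M$, and put
$$Q(x)=\frac{D\,\big(1-\mathrm{Ch}_M(1-2x/D)\big)}{2M^2x}=\sum_{k<M}c_kx^k.$$
Then $Q(0)=1$, and $0\le Q(x)\le\min\{1,D/(M^2x)\}$ on $[0,D]$.

Let $b_k$ be the convolution of $M-k$ uniform densities on $[0,1/M]$ with $k$ copies of the measure that has mass $M$ at 0 and mass $-M$ at $1/M$. It is supported on $[0,1]$ and bounded by $M(2M)^k$. Its transform is $x^kU(x)^M$, where
$$U(x)=M(1-e^{-x/M})/x\le\min\{1,M/x\}.$$
Set $\psi=\sum_kc_kb_k$. Then $\hat\psi=QU^M$, which gives the integral and the bound on $[0,D]$.

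The polynomial $\mathrm{Ch}_M(1+z)$ has nonnegative coefficients, so the $c_k$ alternate in sign. Also $\mathrm{Ch}_M(z)\le2^{M-1}z^M$ for $z\ge1$. Therefore
$$\|\psi\|_\infty\le M\,Q(-2M)\le\mathrm{Ch}_M(1+4M/D)\le(16M/D)^M.$$
Finally, let $D=4M<x$. Then $|1-\mathrm{Ch}_M(1-x/(2M))|\le(x/M)^M$, so $|\hat\psi(x)|\le2/(Mx)$. ∎

*Proof of Theorem 5.1.* For a known order, we follow Gupta's counting argument. Raise $\mu_i$ to $\mu+\Delta_i/2\le3/4$. Each sample of arm $i$ then contributes divergence at most $9\mu\epsilon_i^2$. By (7), the number $t_i$ of its samples satisfies $\mathbb E t_i=\Omega(\log(1/\delta)/(\mu\epsilon_i^2))$. A play samples each arm at most once and contains at most one observed success. The expected number of plays is therefore at least $\max\{\mathbb Et_2,\sum_i\mu_i\mathbb Et_i\}=\Omega(H_0\log\frac1\delta)$.

For shifting orders, we may now ignore any part of $H_1$ that is $O(H_0)$. Apply Lemma 5.2 with $d_i=2\Delta_i$ and the functions of Lemma 5.3, for which $C=5$ and $a_i=5D/M^2$. Provided that $\|\psi_i\|_\infty\le1/(16\epsilon_i)$, and that $D=4M$ or $D\ge2\mu|G|$, arm $i$ contributes
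$$\Omega\big(\epsilon_i^{-2}\min\{M^2/D,\ 1/\mu\}\big)\log\tfrac1\delta. \tag{8}$$

*The sum in $H_1$.* Take $G=\{i\ge2:\epsilon_i\le1/64\}$. For arm $i$, take $M=\lfloor\log_4(1/(16\epsilon_i))\rfloor$ and $D=4M$. Then $M^2/D=\Omega(\log(e/\epsilon_i))$, as required. The arms outside $G$ account for only $O(H_0)$.

*The term $B$.* Let $k$ attain the maximum in (4), with $L=\log(e/\epsilon)$. If $m_k<16$, then $B=O(H_0)$. Otherwise $L\ge16$, and we take
$$G=\{2\le i\le k:\epsilon_i\le\sqrt\epsilon\},\qquad M=\lfloor m_k/8\rfloor,\qquad D=\min\{4M,2k\mu\}.$$
The arms outside $G$ contribute at most $1/(\mu\epsilon^2)+L^2/(\mu\epsilon)=O(H_0)$ to $B$. We have $16M/D\le\max\{4,L/(k\mu)\}\le e^{2L/m_k}$, so
$$\|\psi\|_\infty\le e^{L/4}\le1/(16\sqrt\epsilon).$$
Finally, $M^2/D=\Omega(m_k^2/(k\mu))$. Summing (8) over $G$ gives the rest of $B$. ∎

## 6 The 1-sparse scenario

Suppose that $\mu_i=(1-\epsilon)\mu$ for all $i\ge2$, with $\mu,\epsilon\le1/2$. This is the form of the first scenario in Gupta's experiments. Let $L=\log(e/\epsilon)$. The table gives the complexity at high confidence, up to constants and in units of $\log(1/\delta)/(\mu\epsilon^2)$. The first row is classical, and the others follow from Theorem 3.1.

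| Model | Play complexity |
|---|---|
| standard bandit | $n$ |
| known order, or fixed hidden order | $1+\Lambda$ |
| shifting hidden order | $\min\big\{n,\ 1+\Lambda L+L^2/\log^2(e+L/\Lambda)\big\}$ |

Until the cap $n$ is reached, shifting costs a factor $L$ when $\Lambda\ge L$. It costs the larger factor $(L/\log L)^2$ when $\Lambda$ is constant. For many weak arms, we can identify the constant.

**Theorem 6.1.** *Consider a sequence of 1-sparse instances with $\epsilon\to0$, $\mu L\to0$ and $n\mu/L\to\infty$. Along this sequence, the lower and upper limits of $T_{\rm shift}/\log(1/\delta)$ as $\delta\to0$ are both*
$$\Big(\frac{16}\pi+o(1)\Big)\frac{n\log(1/\epsilon)}{\epsilon^2}.$$

The proof is in the Appendix. The policy that attains this constant is correct on all instances, but unlike HiddenElimination it is tuned to the given means.

## 7 Related work

The closest work is Gupta (2018), which supplies the model and the comparison between ordered and reorderable arms. Cascading bandits (Kveton et al., 2015) have the same feedback, with the order chosen by the agent. Zhong, Cheung and Tan (2020) study best arm identification in that model, and Vial et al. (2022) show the importance of small variances for regret.

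The marked-bandit feedback of Simchowitz, Jamieson and Recht (2016) reports a uniformly random successful arm. This corresponds to a hidden order that is known to be uniform, and they point out that their guarantees rely on uniformity. They also raise the question of adversarial marks. Such marks may depend on the selection, and are outside our model. Cesa-Bianchi and Papini (2026) and Guan (2026) study regret under winner feedback.

Our fixed class is the choice model of Manzini and Mariotti (2014), with the means as attention probabilities and the order as a preference. Aguiar et al. (2023) allow heterogeneous preferences and give identification results and tests. They do not study the complexity of adaptive experiments.

Several of our tools are borrowed. Elimination follows Even-Dar, Mannor and Mansour (2006), and verifying a low-confidence guess follows Karnin (2016). The triangle wave identity is the classical interpolation formula behind Bernstein's inequality (Boas, 1954). Related formulas are used to estimate derivatives of quantum circuits (Theis, 2023). The Appendix combines duality with complex interpolation, an approach used for population recovery by Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017).

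## 8 Discussion and Future work

Up to constants, the advantage of linked bandits survives hiding a fixed order. If the hidden order also shifts, a logarithmic part of that advantage is lost.

Our bounds match only at high confidence, and the exact complexity for constant $\delta$ remains open. It would also be interesting to interpolate between the two classes, by allowing the environment to mix a bounded number of hidden orders.

## A. Proof of Theorem 6.1

**Notation.** Fix a small $\gamma>0$. The notation $o(1)$ refers to the sequence of instances, and we let $\gamma\to0$ at the end. For a signed measure $\nu$ on $[0,1]$, write $\|\nu\|$ for its total variation and $h(x)=\int e^{-xt}\,\nu(dt)$.

### A.1 Lower bound

Let $\kappa=(1-2\gamma)\,2L/\pi$. The beta integral and Stirling's formula give, for fixed $s>0$,
$$I_s:=\int_{\mathbb R}e^{i\kappa v}\operatorname{sech}^sv\,dv=\frac{2^{s-1}|\Gamma((s+i\kappa)/2)|^2}{\Gamma(s)}\sim\frac{2\pi\kappa^{s-1}e^{-\pi\kappa/2}}{\Gamma(s)} .$$
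Let $\nu$ be the image of $\cos(\kappa v)\operatorname{sech}^{3/2}v\,dv/I_{3/2}$ under $t=\operatorname{sech}v$. It has mass 1, and $\|\nu\|=O(e^{\pi\kappa/2})$. Its transform is
$$h(z)=I_{3/2}^{-1}\int_{\mathbb R}e^{i\kappa v-z\operatorname{sech}v}\operatorname{sech}^{3/2}v\,dv.$$
Move the contour to $\operatorname{Im}v=\pi/2-1/\kappa$. On this line, $\operatorname{Re}\operatorname{sech}v>0$ and $|\cosh v|^2=\sinh^2(\operatorname{Re}v)+\sin^2(1/\kappa)$. So $|\operatorname{sech}v|\le2\kappa$, and $|\operatorname{sech}v|^{3/2}$ has integral $O(\sqrt\kappa)$. Hence
$$|h(x)|=O(1)\ \text{ for }x\ge0,\qquad|h(z)|=O(e^{2\kappa|z|})\ \text{ for }z\in\mathbb C.$$
The functions $\sigma\mapsto h(\sigma^2/(4\kappa))$ are therefore locally bounded, uniformly in $\kappa$. Their coefficient of $\sigma^{2k}$ is
$$\frac{(-1)^kI_{k+3/2}}{(4\kappa)^k\,k!\,I_{3/2}}\longrightarrow\frac{(-1)^k}{(2k+1)!}.$$
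So they converge locally uniformly to $\sin\sigma/\sigma$.

Let $\psi_0$ come from Lemma 5.3 with $M=\lceil\gamma L\rceil$ and $D=4M$. Rescale $\nu$ to $[0,1-\gamma]$ and $\psi_0$ to $[0,\gamma]$, and let $\psi$ be their convolution. Then
$$\hat\psi(x)=h((1-\gamma)x)\,\hat\psi_0(\gamma x),\qquad\|\psi\|_\infty\le\|\nu\|\,4^M/\gamma=o(1/\epsilon).$$
In particular, $|\hat\psi(x)|=O(\min\{1,1/(\gamma^2Lx)\})$. This gives $x^2\hat\psi(x)^2=o(1/L)$ uniformly in $x$. It also gives $x\hat\psi(x)^2\le\pi/(8L)$ once $Lx$ exceeds a constant depending on $\gamma$. For smaller $x$, the convergence to $\sin\sigma/\sigma$ gives $x\hat\psi(x)^2\le(1+o(1))/(4\kappa(1-\gamma))$. Therefore
$$\sup_{x\ge0}x(1+x)\hat\psi(x)^2\le\big(1+O(\gamma)+o(1)\big)\frac\pi{8L}.$$
Apply Lemma 5.2 with $G=\{2,\dots,n\}$ and $d_i=(1+\gamma)\Delta$. Here $\beta_i=o(1)$ and $\mu=o(1/L)$, so
$$T_{\rm shift}\ge\Big(\frac{16}\pi-O(\gamma)-o(1)\Big)\frac{nL}{\epsilon^2}\log\frac1{2.4\delta}.$$

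### A.2 Upper bound

From now on, let $\kappa=2L/\pi$. The following lemma is the converse of the construction above.

**Lemma A.1.** *If $\|\nu\|\le e^{(1+o(1))L}$ and $|h(x)|\le1+x^{-1/2}$ for all $x\ge L^{-2}$, then $|h(0)|\le(2+o(1))\sqrt\kappa$.*

*Proof.* Suppose instead that $|h(0)|\ge2a\sqrt\kappa$ along a subsequence, for some $a>1$. Put
$$K=\sup_{x\ge0}|h(x)|,\qquad F(\zeta)=\frac1K\int\frac{\nu(dt)}{1+t\zeta}.$$
For $\operatorname{Re}\zeta>0$, we have $F(\zeta)=(K\zeta)^{-1}\int_0^\infty h(x)e^{-x/\zeta}dx$, so $|F(\zeta)|\le|\zeta|/\operatorname{Re}\zeta$. Writing $w=s+iy$, this gives
$$|F(\sin w)|\le|w|/s\qquad(0<s<\pi/2). \tag{9}$$

Let $b=\pi/2-1/L$. For $|s|\le b$ and $t\in[0,1]$,
$$|1+t\sin w|^2=(t\cosh y+\sin s)^2+(1-t^2)\cos^2s\ge(1-\sin b)^2/4.$$
The first term gives this bound if $t\ge(1+\sin b)/2$, and the second gives it otherwise. Hence $|F(\sin w)|\le e^{(1+o(1))L}$ for $|s|\le b$.

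Apply the three-lines theorem to $F(\sin w)/(2-\kappa w)$ on the strip $-b\le s\le1/\kappa$. By (9), this function is bounded by 1 on the right edge. So on this strip,
$$|F(\sin w)|\le|2-\kappa w|\exp\big((1+o(1))(1-\kappa s)\big).$$
Together with (9), this shows that for each fixed $\rho>0$, eventually $|F(\zeta)|\le3(2+\rho)e^\rho$ on $|\zeta|=\rho/\kappa$.

The $k$th Taylor coefficient of $h/K$ is that of $F$ divided by $k!$. By Cauchy's estimates, $f_L(\sigma)=h(\sigma^2/(4\kappa))/K$ eventually satisfies
$$|f_L(\sigma)|\le3(2+\rho)e^{2\rho}\qquad\text{for }|\sigma|\le2\rho.$$
Along a further subsequence, $f_L$ thus converges locally uniformly to an entire function $f$ of exponential type at most 1, and $2\sqrt\kappa/K$ converges to some $c\ge0$.

Our assumptions give $|f(0)|\ge ac$, and $|\sigma f(\sigma)|\le c$ for real $\sigma$. Bernstein's inequality states that $\sup_{\mathbb R}|g'|\le\sup_{\mathbb R}|g|$ for entire $g$ of exponential type at most 1 (Boas, 1954). Applied to $g(\sigma)=\sigma f(\sigma)$, it gives $|f(0)|\le c$. Hence $c=0$ and $f\equiv0$.

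However, $|h(x)|\le1+\sqrt\kappa\le2K/3$ for $x\ge1/\kappa$. So the maximum of $|f_L|$ on $[0,2]$ equals 1 for all large $L$, a contradiction. ∎

**The estimator.** Put $\Lambda'=(1+2\gamma)n\mu$ and $\omega(x)=\sqrt{1/x+1/\Lambda'}$. Define a seminorm on $C[0,1]$ by
$$\mathcal N(g)=\inf\Big\{\sum_k|w_k|\,\omega(x_k)+\frac{L^2}\epsilon\sup_{0\le t\le1}\Big|g(t)-\sum_kw_ke^{-x_kt}\Big|\Big\}.$$
The infimum runs over finite families of real weights $w_k$ and nodes $x_k\ge L^{-2}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ with $h(0)=\mathcal N(1)$, $\|\nu\|\le L^2/\epsilon$, and $|h(x)|\le\omega(x)$ for $x\ge L^{-2}$. Lemma A.1 bounds $\mathcal N(1)$, and so yields weights and nodes with
$$J:=\sum_k|w_k|\,\omega(x_k)\le(2+o(1))\sqrt\kappa,\qquad\sup_{0\le t\le1}\Big|1-\sum_kw_ke^{-x_kt}\Big|=o(\epsilon).$$

In each play, draw $k$ with probability $\pi_k=|w_k|\omega(x_k)/J$. Make a $q_k$-play on $[n]$ with $q_k=1-e^{-x_k/\Lambda'}$, and give the reported arm the score $w_k/(\pi_kq_k)$.

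Consider any shifting environment, with arbitrary means $\mu_i'$. Since $1/q_k\le\Lambda'\omega(x_k)^2$, the score of arm $i$ has conditional second moment at most $J^2\Lambda'\mu_i'\le W\mu_i'$, where
$$W=(8/\pi+o(1))\,L\Lambda'.$$
Its absolute value is at most $J\Lambda'(L+1)=O(W\sqrt L)$.

Its conditional mean is $\mathbb E[X_i\sum_kw_ke^{-x_kY_i/\Lambda'}]$, where $Y_i$ counts the successful arms before $i$. Suppose that $\sum_j\mu_j'\le(1+\gamma)n\mu$. A Chernoff bound on the total number of successes gives $\mathbb P\{Y_i>\Lambda'\mid X_i=1\}\le e^{-\Omega(\gamma^2n\mu)}$. Also $\sum_k|w_k|\le J\sqrt{\Lambda'}$. As $n\mu/L\to\infty$, the conditional mean is $\mu_i'(1+o(\epsilon))$.

**The policy.** Return arm 1 if all three tests below pass. Otherwise, run HiddenElimination with failure probability $\delta/2$.

1. Uniformly random single arms have average reward at most $(1+\gamma/2)\mu$.
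2. Arm 1, played alone, has average reward at least $(1-\gamma\epsilon)\mu$.
3. Over $N$ plays of the estimator, every arm $i\ge2$ has average score at most $(1-\epsilon+\gamma\epsilon)\mu$.

Give the first two tests $O(\log(1/\delta)/(\gamma^2\mu\epsilon^2))$ plays, which is $o(nL/\epsilon^2)\log(1/\delta)$.

Suppose that arm 1 is not best. If $\sum_j\mu_j'>(1+\gamma)n\mu$ or $\mu_1'\le(1-2\gamma\epsilon)\mu$, then the corresponding test passes with probability at most $\delta/2$, by a Chernoff bound. Otherwise some $i\ge2$ has $\mu_i'>(1-2\gamma\epsilon)\mu$. Test 3 then requires its average score to fall at least $(1-4\gamma)\epsilon\mu_i'$ below its average conditional mean. By (2), this has probability at most $\delta/2$ for a choice of
$$N=\big(2+O(\gamma)+o(1)\big)\frac{W}{\mu\epsilon^2}\log\frac2\delta=\Big(\frac{16}\pi+O(\gamma)+o(1)\Big)\frac{nL}{\epsilon^2}\log\frac2\delta .$$
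So the policy is $\delta$-correct.

On the given instance, all three tests pass with probability tending to 1 as $\delta\to0$, uniformly over shifting environments. By Theorem 4.1, the fallback adds a vanishing multiple of $\log(1/\delta)$ to the expected cost. Letting $\gamma\to0$ in the two bounds completes the proof. ∎
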